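# Nonlinear combinatorial stochastic processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Results for sums $\sum_i\phi_{i\Pi(i)}$ over a uniformly distributed random permutation $\Pi$ are carried over to statistics with no additive structure. The only input is the effect of one or two transpositions on the statistic. We prove a symmetrization inequality and a Berry–Esseen bound, both with universal constants and valid for arbitrary functions of $\Pi$. Under uniform entropy and fourth moment conditions on first and second differences, they yield a functional central limit theorem. This is applied to processes built from graphs of bounded degree and to completely randomized trials. In a trial without interference, the Efron–Stein inequality for the multi-sample jackknife holds for every square integrable symmetric statistic. For fixed responses, under bounds on the differences and the conditions of the limit theorem, jackknife confidence bands are asymptotically conservative.

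*Key words:* Random permutation; Symmetrization; Second order Poincaré inequality; Functional central limit theorem; Jackknife

*AMS Subject Classifications:* Primary 60F05, 60F17; Secondary 60E15, 62G15.

## 1. Introduction

Our point of departure is the work of Dümbgen (1994) on processes

$$S=\sum_{i=1}^n\phi_{i\Pi(i)},$$

where $\Pi$ is uniformly distributed on the group $\mathfrak S$ of permutations of $\{1,\dots,n\}$, $n\ge2$. He symmetrized $S$ by means of disjoint transpositions, deduced uniform limit theorems, and showed that procedures designed for i.i.d. samples are conservative in randomized trials. Each step uses the additivity of $S$. Graph-based statistics, log-determinants and responses under interference are not additive, and they need not be close to additive statistics. We carry out the three steps for general functions of $\Pi$.

For sums, the central limit theorem is due to Hoeffding (1951) and its rate to Bolthausen (1984). Nonlinear statistics have been treated class by class. Examples are perturbed sums (Bolthausen and Götze, 1993), double-indexed sums (Barbour and Chen, 2005; Liu et al., 2026), sums with weighted dependency graphs (Féray, 2018) and local statistics of the configuration model (Barbour and Röllin, 2019). The process results of Barbour and Janson (2009) and Han (2024), and the randomization inequality of Zou et al. (2026), also concern sums of special forms. For independent variables no special form is needed: Chatterjee (2008, 2009) bounds the distance to normality by first and second differences or derivatives. See also Last et al. (2016) and Krokowski et al. (2017). We know of no earlier result of this generality for permutations.

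Functions $F$ on $\mathfrak S$ are identified with the random variables $F(\Pi)$, and $\|\cdot\|_q$ is the $L^q$-norm. The letters $\tau,\rho$ run through the $\binom n2$ transpositions, which we also regard as two-point sets. Put

$$R_gF(x):=F(xg),\qquad D_\tau F:=F-R_\tau F .$$

Each $R_g$ preserves expectations, and

$$R_\tau D_\tau=-D_\tau,\qquad D_\tau R_g=R_gD_{g^{-1}\tau g},\qquad D_\rho(uv)=uD_\rho v-R_\rho(vD_\rho u).\tag{1}$$

The gradient and the Hessian of a real function $F$ are

$$DF:=(D_\tau F)_\tau,\qquad HF:=\big(1\{\rho\cap\tau=\emptyset\}\,D_\rho D_\tau F\big)_{\rho,\tau}.$$

The matrix $HF$ is symmetric, and it vanishes for $F=\sum_ia_{i\Pi(i)}$. A bar, as in $\bar HF$, means that each entry is replaced with its absolute value. For a random vector $v=(v_\tau)$ and a random matrix $w=(w_{\rho\tau})$ let

$$\langle v\rangle:=\Big(\frac1n\sum_\tau v_\tau^2\Big)^{1/2},\qquad L_q(v):=\frac1n\sum_\tau\mathbb E|v_\tau|^q,\qquad [w]:=\frac1n\|w\|_{\rm op}.$$

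Thus $\langle n^{-1}wv\rangle\le[w]\langle v\rangle$. We use two known spectral gap inequalities, due to Diaconis and Shahshahani (1981) and Flatto et al. (1985), respectively:

$$\operatorname{Var}F\le\tfrac12\,\mathbb E\langle DF\rangle^2,\tag{2}$$

$$\operatorname{Var}F\le\tfrac12\sum_{j\ne r}\mathbb E(D_{(jr)}F)^2\quad\text{for each fixed }r.\tag{3}$$

Section 2 contains the general results. Theorem 1 symmetrizes an arbitrary vector-valued function of $\Pi$. Theorem 2 bounds the distance of an arbitrary real statistic from normality in terms of $DF$ and $HF$. Theorem 3 is a functional central limit theorem under entropy and moment conditions on these differences. Section 3 treats permutation processes and Section 4 randomized trials.

## 2. General results

Let $m:=\lfloor n/2\rfloor$, and let $(\tau_1,\dots,\tau_m)$ be a uniformly distributed list of pairwise disjoint transpositions. For numbers $v_\tau\ge0$,

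$$\mathbb E\sum_lv_{\tau_l}\le\frac2n\sum_\tau v_\tau.\tag{4}$$

Let $\theta$ have the density $\pi^{-1}(p(1-p))^{-1/2}$ on $(0,1)$. Given $\theta$, let $\eta_1,\dots,\eta_m$ be independent Bernoulli variables with mean $\theta$, and put

$$\delta_l:=(\theta-\eta_l)/\sqrt{\theta(1-\theta)} .$$

Conditionally on $\theta$, the $\delta_l$ are independent with mean zero and variance one. We take $\Pi$, $(\tau_l)$ and $(\theta,\eta)$ to be independent.

**Theorem 1.** *Let $F$ map $\mathfrak S$ into a real normed space $X$, and let $\Psi:X\to[0,\infty)$ be convex. Then*

$$\mathbb E\Psi(F-\mathbb EF)\le\mathbb E\Psi\Big(\pi\sum_{l=1}^m\delta_lD_{\tau_l}F\Big).\tag{5}$$

This is a counterpart of the inequality of Ivanisvili et al. (2020) on the discrete cube. Suppose, for instance, that $X$ has Rademacher type $q\in[1,2]$ with constant $K$. Inserting random signs in (5), at the cost of a factor 2, and using (4) gives

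$$\mathbb E\|F-\mathbb EF\|^q\le(2\pi K)^q\,\frac2n\sum_\tau\mathbb E\|D_\tau F\|^q.$$

Gordin (2025) obtained inequalities of this kind by a heat kernel method; see the account of Fu and Gao (2026). To our knowledge, the case $q=2$ with a constant independent of $n$ was known only under martingale type 2 (Khot and Naor, 2006; Cordero-Erausquin and Eskenazis, 2023).

For processes we use a variant of Pollard's (1990) manageability. Let $\lambda:(0,1]\to[1,\infty)$ be nonincreasing with

$$J(\alpha):=\int_0^\alpha\sqrt{\log(2\lambda(u))}\,du<\infty,\qquad 0\le\alpha\le1 .$$

A family $(f_t)_{t\in\mathcal T}$ of real functions on some set is *$\lambda$-manageable with envelope $V$* if $|f_t|\le V<\infty$ and the following holds. For every finitely supported measure $Q$ and every $u\in(0,1]$, the set $\mathcal T$ splits into at most $\lambda(u)$ cells, within each of which

$$\int(f_s-f_t)^2\,dQ\le u^2\int V^2\,dQ.$$

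A process is a map $S:\mathfrak S\to\ell_\infty(\mathcal T)$, and $\|\cdot\|$ is the supremum norm. We regard $DS(t)$ as a function of $(x,\tau)$ and $HS(t)$ as a function of $(x,\rho,\tau)$. Their envelopes are thus a random vector and a random matrix.

**Corollary 1.** *If $(DS(t))_t$ is $\lambda$-manageable with envelope $V$, then, with a universal constant $C$,*

$$\mathbb E\|S-\mathbb ES\|\le CJ(1)\,\mathbb E\langle V\rangle .$$

For a real statistic $F$ with variance $\sigma^2>0$, let $d_K(F)$ and $d_W(F)$ be the Kolmogorov and $L^1$-Wasserstein distances between the law of $(F-\mathbb EF)/\sigma$ and $\mathcal N(0,1)$.

**Theorem 2.** *For every nonconstant $F:\mathfrak S\to\mathbb R$,*

$$d_K(F)\le\sigma^{-2}\Big(80\,L_4(DF)^{1/2}+20\,\|\langle DF\rangle\|_4\,\|[\bar HF]\|_4\Big),\tag{6}$$

$$d_W(F)\le\sigma^{-2}\Big(26\,L_4(DF)^{1/2}+7\,\|\langle DF\rangle\|_4\,\|[HF]\|_4\Big)+5\sigma^{-3}L_3(DF).\tag{7}$$

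Suppose that $\sigma$ is bounded away from zero, while $|D_\tau F|$ and $[\bar HF]$ are uniformly $O(n^{-1/2})$. Then (6) is of order $n^{-1/2}$, which cannot be improved even for hypergeometric laws. For sums, (6) uses fourth moments where Bolthausen (1984) needs only third moments. Inequality (7) allows for cancellation within the Hessian.

In asymptotic statements, $n$, $\mathcal T$, $S$ and the envelopes depend on a suppressed index $\nu\to\infty$, whereas $\lambda$ is fixed. Let $Z$ be the centered Gaussian process with the covariance function of $S$. It lives in the finite-dimensional span of the values of $S':=S-\mathbb ES$, so there are no measurability questions.

**Theorem 3.** *Let $(DS(t))_t$ and $(HS(t))_t$ be $\lambda$-manageable with envelopes $V$ and $W$ such that*

$$\mathbb E\langle V\rangle^4=O(1),\qquad L_4(V)\to0,\qquad\mathbb E[W]^4\to0.\tag{8}$$

*Then*

$$\sup_\phi|\mathbb E\phi(S')-\mathbb E\phi(Z)|\to0,\tag{9}$$

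*where $\phi$ runs through the 1-Lipschitz functions from $\ell_\infty(\mathcal T)$ to $[0,1]$. Moreover, for each $\epsilon>0$ there are maps $\gamma$ from $\mathcal T$ onto sets $\mathcal T_0\subset\mathcal T$ with*

$$\#\mathcal T_0=O(1),\qquad\limsup\mathbb E\|S'-S'\circ\gamma\|\le\epsilon.\tag{10}$$

The proofs express $F-\mathbb EF$ through differences in two ways. For Theorem 1 we write a permutation as a product of two involutions, which reduces the problem to discrete cubes. For Theorem 2 we average over a growing random subgroup. This construction, given in Lemma 2, is modelled on the covariance identity of Chatterjee (2008). Lemma 1 collects standard permanence properties; compare Pollard (1990).

**Lemma 1.** *Let $(f_t)$ and $(f'_t)$ be $\lambda$-manageable families on the same set, with envelopes $V$ and $V'$.*

(a) *The families $(f_s-f_t)_{s,t}$, $(f_t+f_t')_t$ and $(f_tf_t')_t$ are $\lambda(\cdot/2)^2$-manageable with envelopes $2V$, $V+V'$ and $VV'$.*

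(b) *If the $\mu_y$ are finitely supported signed measures, the functions $y\mapsto\int f_t\,d\mu_y$ are $\lambda$-manageable with envelope $V^*(y):=\int V\,d|\mu_y|$.*

**Lemma 2.** *For every $F:\mathfrak S\to\mathbb R$ there are functions $G_\tau$ on $\mathfrak S$ such that*

$$F-\mathbb EF=\frac1n\sum_\tau G_\tau,\qquad R_\tau G_\tau=-G_\tau,\tag{11}$$

$$\|\langle G\rangle\|_4\le9\,\|\langle DF\rangle\|_4,\qquad L_q(G)\le9^qL_q(DF)\quad(q=3,4).\tag{12}$$

*Further, the matrix $\Lambda_{\rho\tau}:=1\{\rho\cap\tau=\emptyset\}D_\rho G_\tau$ satisfies, for every random vector $v$,*

$$\|\langle n^{-1}\Lambda v\rangle\|_2\le9\,\|[HF]\|_4\,\|\langle v\rangle\|_4 .\tag{13}$$

*The same holds with $\bar\Lambda,\bar HF$ in place of $\Lambda,HF$.*

Overlapping transpositions are handled by a direct estimate. For random vectors $u,v$ put

$$\Omega_\rho(u,v):=\frac1n\sum_{\tau\cap\rho\ne\emptyset}|u_\tau|\,\big(|v_\tau|+R_\rho|v_\tau|\big).$$

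Each transposition meets fewer than $2n$ transpositions. The Cauchy–Schwarz inequality therefore gives $\mathbb E\langle\Omega\rangle^2\le n^{-3}(2n)^2\sum_\tau4\|u_\tau\|_4^2\|v_\tau\|_4^2$, whence

$$\|\langle\Omega(u,v)\rangle\|_2\le4\,\big(L_4(u)L_4(v)\big)^{1/4}.\tag{14}$$

**Proof of Lemma 1.** For (a), take the product or the common refinement of two partitions belonging to $u/2$. In the third case use the measures $V'^2Q$ and $V^2Q$, together with

$$|f_sf_s'-f_tf_t'|\le V'|f_s-f_t|+V|f_s'-f_t'|.$$

For (b), given $Q$, let $Q^*:=1\{V>0\}V^{-1}\int V^*(y)|\mu_y|\,Q(dy)$. Then $\int V^2dQ^*=\int V^{*2}dQ$, and by the Cauchy–Schwarz inequality,

$$\int\Big(\int(f_s-f_t)\,d\mu_y\Big)^2Q(dy)\le\int(f_s-f_t)^2\,dQ^*.\qquad\square$$

**Proof of Lemma 2.** Let $\mathfrak S_A$ be the group of permutations fixing all points outside $A$, and let $E_A$ be the average of $R_g$ over $g\in\mathfrak S_A$. If $\#A=k$ and $i\notin A$, then $\mathfrak S_{A\cup\{i\}}$ is the disjoint union of $\mathfrak S_A$ and the cosets $(ij)\mathfrak S_A$, $j\in A$. Hence

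$$E_AF-E_{A\cup\{i\}}F=\frac1{k+1}\sum_{j\in A}D_{(ij)}E_AF.$$

Average over all such pairs $(A,i)$ and sum over $k=1,\dots,n-1$. The left-hand side telescopes to $F-\mathbb EF$. Thus (11) holds with

$$G_\tau:=\sum_{k=1}^{n-1}\beta_k\operatorname{Av}_k\big(\chi^A_\tau D_\tau R_gF\big),\qquad\beta_k:=\frac n{(k+1)(n-k)} .$$

Here $\chi^A_\tau:=1\{\#(\tau\cap A)=1\}$, and $\operatorname{Av}_k$ is the average over $\#A=k$ and $g\in\mathfrak S_A$.

We have

$$p_k:=\operatorname{Av}_k\chi_\tau^A=\frac{2k(n-k)}{n(n-1)}\le\frac{2(k+1)(n-k)}{n^2}.$$

Since $u\mapsto(u(n+1-u))^{-3/4}$ is convex,

$$\sum_k\beta_kp_k^{1/4}\le2^{1/4}n^{1/2}\int_0^{n+1}\frac{du}{(u(n+1-u))^{3/4}}\le2^{1/4}\operatorname{Beta}(\tfrac14,\tfrac14)<9.\tag{15}$$

Let $\chi^Av$ be the entrywise product. As $\langle\chi^Av\rangle^4\le\langle v\rangle^2\langle\chi^Av\rangle^2$, Jensen's inequality shows that for $q=3,4$,

$$\operatorname{Av}_k\|\langle\chi^Av\rangle\|_4\le p_k^{1/4}\|\langle v\rangle\|_4,\qquad\operatorname{Av}_kL_q(\chi^Av)^{1/q}\le p_k^{1/4}L_q(v)^{1/q}.\tag{16}$$

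For $g\in\mathfrak S_A$, the bijection $\tau\mapsto\tau':=g^{-1}\tau g$ preserves $\chi^A$ and disjointness. By (1),

$$\chi_\tau^AD_\tau R_gF=R_g(\chi^A_{\tau'}D_{\tau'}F),\qquad D_\rho D_\tau R_gF=R_gD_{\rho'}D_{\tau'}F .$$

The first identity, Minkowski's inequality, (15) and (16) give (12). The second identity shows that $[HR_gF]=R_g[HF]$, so

$$\langle n^{-1}\Lambda v\rangle\le\sum_k\beta_k\operatorname{Av}_k\big((R_g[HF])\,\langle\chi^Av\rangle\big).$$

Now (13) follows from the Cauchy–Schwarz inequality, (15) and (16). For $\bar\Lambda$, first move the absolute values inside the sum and the average, and then argue in the same way. $\square$

**Proof of Theorem 1.** Every permutation is a product of two involutions, where the identity counts as an involution. Indeed, on a cycle identified with $\mathbb Z/k\mathbb Z$, the map $i\mapsto i+1$ is $i\mapsto-i$ followed by $i\mapsto1-i$. Fix such a factorization for each permutation.

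Let $\Pi,\Sigma,\Theta$ be independent and uniform on $\mathfrak S$. Let $\iota_1,\iota_2$ be the two factors of $\Sigma$, conjugated by $\Theta$. Then $\Pi\iota_1\iota_2$ is uniform and independent of $\Pi$, while $\Pi\iota_1$ is uniform and independent of $\iota_2$. By convexity,

$$\mathbb E\Psi(F-\mathbb EF)\le\mathbb E\Psi\big(F(\Pi)-F(\Pi\iota_1\iota_2)\big)\le\frac12\sum_{r=1}^2\mathbb E\Psi\big(2F(\Pi)-2F(\Pi\iota_r)\big).$$

Given $\Sigma$, each $\iota_r$ is distributed as $\tau_1\cdots\tau_k$ for some $k\le m$. So it suffices to bound $\mathbb E\Psi(2F(\Pi)-2F(\Pi\tau_1\cdots\tau_k))$ for fixed $k$. We condition on the $\tau_l$.

The following interpolation is that of Ivanisvili et al. (2020). Put $g_\eta:=\prod_{l\le k}\tau_l^{\eta_l}$, and let $\mathbb E_p$ denote expectation given $\theta=p$. The $\tau_l$ commute. Hence $D_{\tau_l}F(xg_\eta)$ is $(1-2\eta_l)$ times the decrease of $F(xg_\eta)$ when $\eta_l$ moves from 0 to 1. Since $\mathbb E_p(p-\eta_l)(1-2\eta_l)=2p(1-p)$,

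$$-\frac d{dp}\mathbb E_pF(xg_\eta)=\sum_{l\le k}\mathbb E_p\,\frac{p-\eta_l}{2p(1-p)}\,D_{\tau_l}F(xg_\eta).$$

Integration over $p$ yields

$$2F(x)-2F(x\tau_1\cdots\tau_k)=\mathbb E\,\pi\sum_{l\le k}\delta_lD_{\tau_l}F(xg_\eta).$$

Apply Jensen's inequality and put $x=\Pi$. As $\Pi g_\eta$ is uniform and independent of $(\theta,\eta)$, we obtain the bound $\mathbb E\Psi(\pi\sum_{l\le k}\delta_lD_{\tau_l}F)$. The terms with $l>k$ are centered given $\Pi,\theta,\eta_1,\dots,\eta_k$. Adding them does not decrease the bound. $\square$

**Proof of Corollary 1.** Apply (5) to the norm and insert random signs, at the cost of a factor 2. Put

$$Y^2:=\sum_l\delta_l^2V_{\tau_l}^2,\qquad r^2:=\sup_t\sum_l\delta_l^2(D_{\tau_l}S(t))^2\le Y^2 .$$

Condition on everything except the signs, and let $Q$ give mass $\delta_l^2$ to $(\Pi,\tau_l)$. Dudley's entropy bound for subgaussian processes (van der Vaart and Wellner, 1996, Corollary 2.2.8) gives

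$$\mathbb E\|S-\mathbb ES\|\le C\,\mathbb E\,YJ(r/Y),\tag{17}$$

with $0/0:=0$. Finally, $\mathbb E(Y^2\mid\Pi)\le2\langle V\rangle^2$ by (4). $\square$

**Proof of Theorem 2.** We may assume $\mathbb EF=0$ and $\sigma=1$. Write $\Delta_\tau:=D_\tau F$ and

$$T:=\frac1{2n}\sum_\tau G_\tau\Delta_\tau,\qquad T':=\frac1{2n}\sum_\tau|G_\tau|\Delta_\tau .$$

By (11), $\mathbb EF\psi(F)=(2n)^{-1}\sum_\tau\mathbb E\,G_\tau D_\tau(\psi(F))$ for every function $\psi$. In particular $\mathbb ET=1$. Also $\mathbb ET'=0$, because $R_\tau$ reverses the sign of $|G_\tau|\Delta_\tau$. For absolutely continuous $\psi$ we get

$$\mathbb E\big(\psi'(F)-F\psi(F)\big)=\mathbb E\,\psi'(F)(1-T)+\mathcal R(\psi'),\tag{18}$$

where

$$\mathcal R(\phi):=\frac1{2n}\sum_\tau\mathbb E\,G_\tau\int_0^{\Delta_\tau}\big(\phi(F)-\phi(F-u)\big)\,du .$$

We use the standard bounds for solutions of Stein's equation (Chen et al., 2011, Lemmas 2.3 and 2.4). For $d_W$ it suffices to bound (18) when $|\psi'|\le1$ and $\psi'$ is 2-Lipschitz. Hölder's inequality and (12) then give

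$$d_W(F)\le(\operatorname{Var}T)^{1/2}+\frac1{2n}\sum_\tau\mathbb E|G_\tau|\Delta_\tau^2\le(\operatorname{Var}T)^{1/2}+\tfrac92L_3(DF).$$

For $d_K$, let $\psi$ be the bounded solution of $\psi'(w)-w\psi(w)=1\{w\le z\}-\Phi(z)$, where $\Phi$ is the standard normal distribution function. Then $|\psi'|\le1$. Up to a constant, $\psi'$ is the difference of the functions $w\psi(w)$ and $1\{w>z\}$. Both are nondecreasing with oscillation at most one.

For such a function $\phi$ we argue as Shao and Zhang (2019) do. The integral in $\mathcal R(\phi)$ lies between $0$ and $\Delta_\tau D_\tau(\phi(F))$. Hence

$$|\mathcal R(\phi)|\le\frac1{2n}\sum_\tau\mathbb E\,|G_\tau|\Delta_\tau D_\tau(\phi(F))=2\,\mathbb E\,T'\phi(F)\le\mathbb E|T'|,$$

where the last step uses $\mathbb ET'=0$. Thus $d_K(F)\le(\operatorname{Var}T)^{1/2}+2(\operatorname{Var}T')^{1/2}$.

It remains to bound the variances. By the product rule in (1), $2D_\rho T=y_\rho-R_\rho y'_\rho$ with

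$$y_\rho:=\frac1n\sum_\tau G_\tau D_\rho\Delta_\tau,\qquad y_\rho':=\frac1n\sum_\tau\Delta_\tau D_\rho G_\tau .$$

So (2) gives $(\operatorname{Var}T)^{1/2}\le2^{-3/2}(\|\langle y\rangle\|_2+\|\langle y'\rangle\|_2)$. The terms with $\tau\cap\rho\neq\emptyset$ contribute at most $36L_4(DF)^{1/2}$ to each of these two norms, by (14) and (12). The other terms form the vectors $n^{-1}(HF)G$ and $n^{-1}\Lambda\Delta$, to which (12) and (13) apply. Therefore

$$(\operatorname{Var}T)^{1/2}\le2^{-1/2}\Big(36\,L_4(DF)^{1/2}+9\,\|\langle DF\rangle\|_4\,\|[HF]\|_4\Big).$$

Since $\big|D_\rho|G_\tau|\big|\le|D_\rho G_\tau|$, the same bound holds for $T'$ with $\bar HF$ in place of $HF$. Together with $[HF]\le[\bar HF]$, this proves (6) and (7). $\square$

**Proof of Theorem 3.** Put $f_{st}:=S(s)-S(t)$ and $d(s,t)^2:=\mathbb E\langle Df_{st}\rangle^2$. As in Dümbgen (1994), we first prove a uniform law for the random metric:

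$$\mathbb E\sup_{s,t}\big|\langle Df_{st}\rangle^2-d(s,t)^2\big|\to0.\tag{19}$$

By (1), $D_\rho\langle Df_{st}\rangle^2=X_\rho-R_\rho X_\rho$, where $X_\rho:=n^{-1}\sum_\tau(D_\tau f_{st})(D_\rho D_\tau f_{st})$. Split this sum according to whether $\tau$ meets $\rho$. Lemma 1 shows that the family $X$, indexed by $(s,t)$, is manageable with envelope

$$U:=4n^{-1}WV+4\,\Omega(V,V),$$

and with an entropy function depending only on $\lambda$. By (14) and (8),

$$\|\langle U\rangle\|_2\le4\|[W]\|_4\|\langle V\rangle\|_4+16L_4(V)^{1/2}\to0.$$

Corollary 1, with envelope $U_\rho+R_\rho U_\rho$, proves (19).

Next fix $x\in\mathfrak S$ and write $\tau_l=\{\Pi'(2l-1),\Pi'(2l)\}$ with a uniform permutation $\Pi'$. Consider $\sum_l(D_{\tau_l}f_{st}(x))^2$ as a process in $\Pi'$. By (4), its mean is at most $2\langle Df_{st}(x)\rangle^2$. A transposition applied to $\Pi'$ changes at most two of the $\tau_l$. So each difference of this process is a signed sum of at most four terms $(D_\tau f_{st}(x))^2$, each with a uniformly distributed $\tau$. By Lemma 1, these differences are manageable with an envelope $V'$ such that

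$$\mathbb E\langle V'\rangle^2\le\frac{256}n\sum_\tau V_\tau(x)^4.$$

Apply Corollary 1, average over $x$, and use (8) and (19). This shows that

$$r_\alpha^2:=\sup_{d(s,t)\le\alpha}\sum_l(D_{\tau_l}f_{st})^2\quad\text{satisfies}\quad\limsup\mathbb Er_\alpha^2\le2\alpha^2 .$$

Now apply (17) to the process $(f_{st})_{d(s,t)\le\alpha}$, with envelope $2V$ and with the entropy integral $\tilde J$ of $\lambda(\cdot/2)^2$. Here $\mathbb EY^2=O(1)$, $r\le Y$ and $r^2\le r_\alpha^2/(\theta(1-\theta))$. For $\beta\in(0,1)$,

$$\mathbb Er\le\beta^{-1}\mathbb Er_\alpha+\|Y\|_2\,\mathbb P\{\theta(1-\theta)<\beta^2\}^{1/2}.$$

Hence $\lim_{\alpha\downarrow0}\limsup_\nu\mathbb Er=0$. By concavity, $Y\tilde J(r/Y)\le\tilde J(\beta)(Y+r/\beta)$, and $\tilde J(\beta)\to0$ as $\beta\downarrow0$. Consequently,

$$\lim_{\alpha\downarrow0}\limsup_\nu\mathbb E\sup_{d(s,t)\le\alpha}|S'(s)-S'(t)|=0.\tag{20}$$

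Let $K$ be a bound for $\|\langle V\rangle\|_2$. Manageability, with $Q$ uniform on the pairs $(x,\tau)$, splits $\mathcal T$ into at most $\lambda(u)$ cells of $d$-diameter at most $Ku$. Let $\gamma$ map each cell to one of its points. Then (10) follows from (20) for small $u$. By (2), the increments of $Z$ have variance at most $d^2$. Dudley's bound therefore gives $\mathbb E\|Z-Z\circ\gamma\|\le CKJ(u)$.

So it suffices to prove (9) for the restrictions to $\mathcal T_0$. Passing to subsequences, assume that $\#\mathcal T_0$ is constant and that the covariance matrices converge. Let $F$ be a fixed linear combination of the $S(t)$, $t\in\mathcal T_0$. The entries of $DF$ and $\bar HF$ are bounded by constant multiples of those of $V$ and $W$, and the operator norm is monotone on matrices with nonnegative entries. By (6) and (8), either $\operatorname{Var}F\to0$ or $d_K(F)\to0$. The Cramér–Wold device shows that $S'|_{\mathcal T_0}$ and $Z|_{\mathcal T_0}$ have the same weak limit. $\square$

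## 3. Permutation processes

Let $\mathcal T$ be a $\lambda$-manageable class of functions on a set $\mathcal X$, with envelope $\omega$. This covers Vapnik–Červonenkis subgraph classes. It also covers all classes satisfying condition (21) of Dümbgen (1994), because $(s-t)^2\le2\omega|s-t|$.

Let $M$ be any map from $\mathfrak S$ to the finitely supported signed measures on $\mathcal X$, and put $S(t):=\int t\,dM$. By Lemma 1(b), the entropy assumptions of Theorem 3 hold automatically, with

$$V_\tau=\int\omega\,d|D_\tau M|,\qquad W_{\rho\tau}=1\{\rho\cap\tau=\emptyset\}\int\omega\,d|D_\rho D_\tau M|.\tag{21}$$

Only (8) remains to be checked.

In Dümbgen's Theorem 3, $S(t)=c\sum_it(\xi_{i\Pi(i)})$, so that $W=0$. The numbers $a_{ij}:=c\,\omega(\xi_{ij})$ satisfy $\sum a_{ij}^2=O(n)$ and $\sum a_{ij}^21\{a_{ij}>u_\nu\}=o(n)$ for some $u_\nu\to0$. Here

$$V_{(ij)}\le a_{i\Pi(i)}+a_{j\Pi(j)}+a_{i\Pi(j)}+a_{j\Pi(i)} .$$

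Thus the part of $S$ with $a_{ij}\le u_\nu$ satisfies (8), and the remaining part has $\mathbb E\langle V\rangle^2\to0$. That part is negligible by Corollary 1, and so is its Gaussian counterpart by Dudley's bound. This recovers the Gaussian approximation in his theorem.

For a nonlinear example, let $\Gamma_1,\Gamma_2$ be graphs on $\{1,\dots,n\}$ whose maximal degrees add up to at most $k$. For $x\in\mathfrak S$, join $i$ and $j$ in a graph $\Gamma(x)$ if they are adjacent in $\Gamma_1$ or if $x(i),x(j)$ are adjacent in $\Gamma_2$. Let $N_i(x)$ consist of $i$ and its neighbours in $\Gamma(x)$. Let $\mu_i(x)$ be a finitely supported signed measure of total variation at most one, determined by $i$ and the restriction of $x$ to $N_i(x)$.

**Theorem 4.** *Let $k$ be fixed, $\omega\equiv1$, $M=n^{-1/2}\sum_i\mu_i$ and $n\to\infty$. Then $S$ satisfies the assumptions of Theorem 3. Whenever $\operatorname{Var}S(t)>0$,*

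$$d_K(S(t))\le\frac{C_k}{\sqrt n\,\operatorname{Var}S(t)},$$

*where $C_k$ depends only on $k$.*

Processes of this form arise in tests of independence that compare two neighbourhood graphs. They also describe trials with interference. Let $x(i)$ be the subject placed in treatment slot $i$, let $\Gamma_1$ be empty, and let $\Gamma_2$ be a network on the subjects. If each response is a function of the treatments of the subject and its neighbours, Theorem 4 applies to the empirical distribution of the responses.

**Proof of Theorem 4.** If $\tau$ misses $N_i(x)$, then $N_i(x\tau)=N_i(x)$ and $\mu_i(x\tau)=\mu_i(x)$. At most $2(k+1)$ sets $N_i(x)$ meet $\tau$. Hence the envelopes (21) satisfy

$$V_\tau\le4(k+1)n^{-1/2},\qquad W_{\rho\tau}\le8(k+1)n^{-1/2}.$$

For every $i$ we also have $N_i(x\tau)\subset N_i(x)\cup\bigcup_{j\in\tau}N_j(x)$.

Suppose that $\rho$ and $\tau$ have distance at least three in $\Gamma(x)$. Then $N_i(x)$ misses one of them, say $\rho$, and by the last inclusion $N_i(x\tau)$ misses $\rho$ too. So $D_\rho D_\tau\mu_i(x)=0$ for all $i$.

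Each row of the symmetric matrix $W$ therefore has at most $2(k^2+1)n$ nonzero entries. The operator norm is bounded by the largest row sum, so $[W]=O(n^{-1/2})$ uniformly in $x$. Also $\langle V\rangle=O(1)$ and $L_4(V)=O(n^{-1})$. This gives (8), and (6) gives the last assertion. $\square$

## 4. Randomized trials

Let $I_1,\dots,I_B$ be disjoint sets of slots in $\{1,\dots,n\}$, of sizes $n_b\ge2$. Subject $\Pi(j)$ occupies slot $j$ and receives treatment $b$ if $j\in I_b$. Given $\Pi$, the observations $Y_j$ are independent, and $Y_j$ has law $P_{\Pi(j),b}$ for $j\in I_b$. The laws $P_{ib}$ are arbitrary, and $Y_j$ may include the label, treatment and covariates of the subject. This is the model of Dümbgen (1994), which has no interference.

As in Efron and Stein (1981), the jackknife is compared with a statistic that uses one observation fewer in each sample. Fix reserve slots $r_b\in I_b$. Let $S=(S(t))_{t\in\mathcal T}$ be any measurable function of the $B$ samples $(Y_j)_{j\in I_b\setminus\{r_b\}}$ which is symmetric within each sample. For $j\in I_b$, let $S_j$ be the same statistic with $Y_j$ left out instead of $Y_{r_b}$, and let $\bar S_b$ be the average of these $S_j$. The jackknife covariance estimator is

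$$\hat K(s,t):=\sum_b\sum_{j\in I_b}(S_j-\bar S_b)(s)\,(S_j-\bar S_b)(t).$$

It is the estimator one would use for independent i.i.d. samples, with no adjustment for the design.

**Theorem 5.** *If all $S(t)$ are square integrable, then $\mathbb E\hat K-\operatorname{Cov}(S)$ is nonnegative definite.*

For sample means this is Neyman's conservative variance bound, in the form of equation (24) of Dümbgen (1994), for samples of sizes $n_b-1$. Equality holds for a difference of means with fixed responses and no treatment effect. For one sample drawn without replacement, see Bloznelis and Götze (2001).

The closest result is that of Park and Wager (2026). They use spectral gaps to construct conservative variance estimators for arbitrary statistics with fixed responses, also under interference. In a two-arm trial their estimator deletes treated and control units jointly, with weights adapted to the design. Theorem 5 concerns the unmodified jackknife, any number of arms and random responses.

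For confidence bands we assume that the responses are fixed, so that all $P_{ib}$ are point masses. A data set is then described by $z\in\{0,\dots,B\}^n$, where $z_i$ is the treatment of subject $i$, and $z_i=0$ means that the subject is not used. Suppose that the statistic is given by a function $f(z)=(f_t(z))_t\in\ell_\infty(\mathcal T)$ defined for all such $z$.

Let $a$ be the supremum, over $t$ and $z$, of the absolute change in $f_t(z)$ when one coordinate is altered. For $i\ne k$, let $z^{bc}$ be $z$ with coordinates $i,k$ set to $b,c$, and put

$$w_{ik}(t,z):=\max_{b,b',c,c'}\big|f_t(z^{bc})-f_t(z^{b'c})-f_t(z^{bc'})+f_t(z^{b'c'})\big|,\qquad h:=\sup_{t,z,i}\sum_{k\ne i}w_{ik}(t,z).$$

Let $\zeta_j$ be independent standard normal variables, independent of $\Pi$. For $\alpha\in(0,1)$, let $\hat c$ be the conditional $(1-\alpha)$-quantile, given $\Pi$, of the norm of

$$\hat Z:=\sum_b\sum_{j\in I_b}\zeta_j(S_j-\bar S_b).$$

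**Theorem 6.** *Let the responses and $B$ be fixed. Whenever $\operatorname{Var}S(t)>0$,*

$$d_K(S(t))\le C_B\,\frac{\sqrt n\,a(a+h)}{\operatorname{Var}S(t)},\tag{22}$$

*where $C_B$ depends only on $B$. Suppose further that $n\to\infty$, $a=O(n^{-1/2})$ and $h\to0$. If $\#\mathcal T=O(1)$, or if $S$ satisfies the assumptions of Theorem 3, then*

$$\limsup\mathbb P\{\|S-\mathbb ES\|>\hat c+\epsilon\}\le\alpha\qquad\forall\epsilon>0.\tag{23}$$

The band covers $\mathbb ES$. Bias relative to any other target has to be treated separately.

Asymptotic linearity is not required. For example, join the subjects by a graph of bounded degree, and let $S(t)=n^{-1/2}\sum t(Y_j,Y_k)$, summed over the ordered pairs of used slots with adjacent subjects. If $\mathcal T$ is manageable with envelope one, then Theorem 4 applies after rescaling, and $a,h=O(n^{-1/2})$.

Locality is not required either. Let the responses to treatment 1 be vectors $y_i$ of any dimension, scaled so that $\|\sum_iy_iy_i^\top\|_{\rm op}\le1$, and let

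$$f(z)=n^{-1/2}\log\det\Big(\mathrm{Id}+\sum_{i:z_i=1}y_iy_i^\top\Big).$$

Let $A$ be this matrix with subject $i$ omitted. Adding subject $i$ increases the log-determinant by $\log(1+y_i^\top A^{-1}y_i)\le1$. By the Sherman–Morrison formula, adding or removing subject $k$ changes this increment by at most $2(y_i^\top A^{-1}y_k)^2$. These terms sum over $k$ to at most 2. Hence $a,h\le2n^{-1/2}$, whatever the dimension.

**Proof of Theorem 5.** By linearity it suffices to treat a real statistic $S$. The $b$th part of $\hat K$ equals $n_b^{-1}\sum_{j<k}(S_j-S_k)^2$, with $j,k\in I_b$. All these squares have the same expectation, by exchangeability within $I_b$. Hence

$$\mathbb E\hat K=\frac12\sum_b\sum_{j\in I_b\setminus\{r_b\}}\mathbb E(S-S_j)^2 .$$

Put $F(x):=\mathbb E(S\mid\Pi=x)$ and fix $j\in I_b\setminus\{r_b\}$. Let $\mathcal G_j$ be generated by $\Pi$ and the observations entering $S$ other than $Y_j$. Given $\mathcal G_j$, the variables $S$ and $S_j$ are independent. Exchanging slots $j$ and $r_b$ shows that their conditional variances have the same mean. Further, $\mathbb E(S-S_j\mid\Pi)=D_{(jr_b)}F$. By Jensen's inequality,

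$$\tfrac12\mathbb E(S-S_j)^2\ge\mathbb E\operatorname{Var}(S\mid\mathcal G_j)+\tfrac12\mathbb E(D_{(jr_b)}F)^2 .$$

The first terms on the right add up to at least $\mathbb E\operatorname{Var}(S\mid\Pi)$. This is the Efron–Stein inequality for independent variables, applied given $\Pi$.

For the second terms, note that $F(x)$ depends only on the values of $x$ at the used slots. For $b\ne1$ and $g=(r_1r_b)$ we thus have $F=R_gF$, and (1) gives $D_{(jr_b)}F=R_gD_{(jr_1)}F$. Also $D_{(jr_1)}F=0$ for every unused slot $j\neq r_1$. So the second terms add up to $\frac12\sum_{j\ne r_1}\mathbb E(D_{(jr_1)}F)^2$, which is at least $\operatorname{Var}F$ by (3). Finally, $\mathbb E\operatorname{Var}(S\mid\Pi)+\operatorname{Var}F=\operatorname{Var}S$. $\square$

**Proof of Theorem 6.** A transposition changes at most two coordinates of $z$, so $|D_\tau S(t)|\le2a$.

Let $\rho,\tau$ be disjoint, with slots occupied by subjects $i,i'$ and $k,k'$, respectively. Changing one coordinate at a time writes $D_\rho D_\tau S(t)$ as a sum of four mixed differences. Each involves one of $i,i'$ and one of $k,k'$, and is taken at a vector that agrees with $z$ outside these four coordinates. Now fix $\rho$ and sum over $\tau$. There are two choices for the active subject $i$, at most $n$ choices for the passive subject $k'$, and $(B+1)^2$ possible values of the two passive coordinates. For each choice, the sum over the active subject $k$ is at most $h$. Thus the row sums of $\bar HS(t)$ are at most $2n(B+1)^2h$, and

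$$[\bar HS(t)]\le2(B+1)^2h .$$

Now (22) follows from (6). If $\#\mathcal T=O(1)$, the assumptions of Theorem 3 hold with constant $\lambda$, $V_\tau=2a$ and $W=\sum_t\bar HS(t)$.

Next we show that $\hat K$ concentrates. Fix $t$ and $b$, and let $z^b$ be the assignment vector with the reserve subject of arm $b$ restored. For $j\in I_b$ write $S_j(t)=f_t(z^b)-e_j$, so that $|e_j|\le a$. The $b$th part of $\hat K(t,t)$ is $\sum_j(e_j-\bar e)^2\le n_ba^2$. Its partial derivatives in the $e_j$ are bounded by $4a$.

A transposition $\rho$ changes at most two coordinates of $z^b$. Hence $\sum_{j\notin\rho}|D_\rho e_j|\le2h$, while $|D_\rho e_j|\le2a$ for $j\in\rho$. It follows that $|D_\rho\hat K(t,t)|\le4Ba(2h+4a)$. The same argument applies to $f_s\pm f_t$. By polarization and (2),

$$\sup_{s,t}|\hat K(s,t)|=O(1),\qquad\sup_{s,t}\operatorname{Var}\hat K(s,t)=O\big(na^2(a+h)^2\big)\to0.$$

Fix $\beta>0$. By (10) and Markov's inequality, there are sets $\mathcal T_0$ of bounded size such that

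$$\limsup\mathbb P\{\|S'\|>\|S'\|_{\mathcal T_0}+\epsilon/3\}\le\beta .$$

Passing to subsequences, assume that $\#\mathcal T_0$ is constant and that, on $\mathcal T_0$, $\operatorname{Cov}(S)\to K_0$ and $\mathbb E\hat K\to K_1$. Then $S'|_{\mathcal T_0}$ converges in law to $\mathcal N(0,K_0)$, and $\hat K\to K_1$ in probability. By Theorem 5, $K_1-K_0$ is nonnegative definite.

Let $c$ be the smallest $(1-\alpha)$-quantile of the maximum norm under $\mathcal N(0,K_1)$. The closed set $\{\|\cdot\|\le c-\epsilon/3\}$ has probability less than $1-\alpha$ under this law. Since $\hat Z$ has conditional covariance $\hat K$ and $\|\hat Z\|\ge\|\hat Z\|_{\mathcal T_0}$, the portmanteau theorem gives $\mathbb P\{\hat c\ge c-\epsilon/3\}\to1$.

By Anderson's (1955) inequality, enlarging the covariance of a centered normal law does not increase the mass of a symmetric convex set. Therefore

$$\limsup\mathbb P\{\|S'\|_{\mathcal T_0}\ge c+\epsilon/3\}\le\mathcal N(0,K_0)\{\|\cdot\|>c\}\le\mathcal N(0,K_1)\{\|\cdot\|>c\}\le\alpha .$$

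So the left-hand side of (23) is at most $\alpha+\beta$, and $\beta$ was arbitrary. $\square$
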